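# THE SPEED OF SOCIAL LEARNING FROM NOISY OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two Bayesian agents receive private signals in every period, and each sees the other's actions through her own noisy channel. We determine the exact exponential rate at which each of them learns, for every pair of finite symmetric channels. The known rates for no observation, one-way observation and two-way observation are extreme cases of a single formula. An agent's rate increases with the quality of her own observations and decreases with the quality of the other's. The results hold for myopic agents and in every equilibrium of forward-looking agents.

JEL classifications: C73, D82, D83

## 1. Introduction

People who learn from one another seldom see exactly what the other did. A choice may go unnoticed or be misreported, and the person who made it usually does not know what was seen. We ask how these imperfections affect the speed at which rational agents learn.

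Our starting point is the model of Harel, Mossel, Strack, and Tamuz [2014]. Two agents repeatedly guess a binary state, and in each period each receives a private signal that is correct with probability $p$. The main theorem of that paper gives the exponential rate $a_p$ at which an isolated agent's probability of a mistake vanishes. It also gives the rate $b_p>a_p$ of an agent who watches the other without being watched. When both watch, it bounds the rate from above by a number $g_p<b_p$. Liu [2026] recently proved that this bound is the exact rate.

In these settings an action is either seen perfectly or not seen at all. We let each agent see the other's actions through an arbitrary finite symmetric channel, with noise that is private to her. The two channels may differ. Our main result (Theorem 1) is that both learning rates exist and are given by an explicit formula. It has three regimes.

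1. **Clear observation.** If an agent's channel is good enough, her noise costs her nothing. Her rate is that of groupthink, a long consensus on the wrong action, and depends only on the *other* agent's channel.
2. **Poor observation.** If her channel is poor enough, she learns as fast as she would by watching, through that channel, someone who knows the state.
3. **Intermediate observation.** Otherwise her rate is that of a mistake made in two stages: a wrong consensus for a fixed fraction of the time, followed by misleading evidence.

The formula extends the inequality $g_p<b_p$ to a monotonicity principle: being observed more accurately can only lower an agent's rate (Corollary 2). For a clear observer, any informative feedback lowers it strictly. If the other agent sees her action with some fixed positive probability, however small, she suffers the entire slowdown.

The difficulty is that there is no public history. Neither agent knows what the other has seen, so we cannot condition on a common record of play, as is done under perfect observation. We work instead with the history of a single agent. The main step is a replacement argument. When she is confidently wrong, either her observations have recently been very informative, or her recent signals can be replaced by ones of controlled probability without changing any of her actions. The other agent cannot detect the replacement, which lets us apply a sharp bound on simultaneous mistakes.

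**Relation to the literature.** The fixed-point analysis of groupthink is due to Harel et al. [2014], who extended it to larger groups in Harel et al. [2021]. Huang, Strack, and Tamuz [2024] bound equilibrium rates on networks independently of their size, and also discuss intermittent observation. Brandl [2025] bounds the rate of the slowest agent under arbitrary strategies.

The closest papers are Liu [2026] and Rospuskova [2026], both of which assume that observed actions are seen without error. Liu finds the exact equilibrium rate for any number of agents who all observe each other. Our theorem contains the two-agent case of that rate, but does not treat larger groups. We borrow from Liu the bound on non-myopic behavior in Section 2.2, and the use of an eventually constant path of play that has positive probability; a similar path appears in Brandl [2025]. Rospuskova shows that observing others strictly beats isolation. Her proof bounds simultaneous mistakes under laws that give different agents differently distributed signals, as does our Proposition 6. Separating the agents by freezing the actions of one of them is also used by Kanoria and Tamuz [2013].

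Noisy observation has been studied in information theory by Huleihel, Polyanskiy, and Shayevitz [2019], Jog and Loh [2021], and Ling and Scarlett [2021]. There a teacher follows a designed rule, and information flows one way to a student who has no signals of her own. Bajović et al. [2010] find a threshold in link quality for a linear averaging algorithm. Our agents are Bayesian, and each influences what she later observes.

## 2. Definitions and results

### 2.1. The probability space

The state $\Theta$ is uniform on $\{+1,-1\}$, which we abbreviate to $\{+,-\}$. We write $\mathbb P^\theta$ and $\mathbb E^\theta$ for probability and expectation given $\Theta=\theta$. There are two agents. We denote one by $i$ and the other by $j$.

In period $n\ge1$ agent $i$ receives a signal $X^i_n\in\{+1,-1\}$, which equals $\Theta$ with probability $p\in(1/2,1)$. Signals are independent given the state. Put
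$$q=1-p,\qquad \ell=\log(p/q),\qquad m=(p-q)\ell,\qquad L^i_n=\ell\sum_{k\le n}X^i_k .$$

A *channel* $W=(W_+,W_-)$ is a pair of distributions on a finite set, each point of which has positive probability under at least one of them. We assume that it is symmetric: some involution of the set exchanges $W_+$ and $W_-$. Examples are a channel that flips the action with a fixed probability, and one that hides it with a fixed probability. A channel is *blind* if $W_+=W_-$, and *perfect* if the two have disjoint supports.

Agent $i$ has a channel $W^i$. After agent $j$ takes the action $A^j_n\in\{+,-\}$, agent $i$ privately receives a *report* $Y^i_n$, drawn afresh from $W^i_{A^j_n}$. The channels are commonly known.

### 2.2. The agents' actions

Agent $i$ chooses $A^i_n$, possibly with private randomization, as a function of her history $H^i_n=(X^i_{\le n},A^i_{<n},Y^i_{<n})$. Her posterior log-likelihood ratio is
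$$Z^i_n=\log\frac{\mathbb P[\Theta=+\mid H^i_n]}{\mathbb P[\Theta=-\mid H^i_n]}.$$
We assume only that there is a constant $K\ge0$ such that, almost surely, for both agents and all $n$,
$$A^i_n=\operatorname{sgn}Z^i_n\quad\text{whenever }|Z^i_n|>K. \tag{1}$$

Myopic agents satisfy (1) with $K=0$, however they break ties. (Harel et al. record a tie as a third action, for notational convenience.)

Condition (1) also holds in every Nash equilibrium of agents who discount the unobserved stage utilities $\mathbf 1\{A^i_n=\Theta\}$ by a factor $\delta<1$. The argument is that of Liu [2026, Lemma 1]. At a history of positive probability, let the less likely state have probability $u$. Choosing the likelier state forever gives normalized utility $1-u$. Choosing the other state now gives at most $(1-\delta)u+\delta$. This can be optimal only if $(1-u)/u\le1/(1-\delta)$.

### 2.3. Asymptotics

The rate of learning of agent $i$ is
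$$r_i=\lim_{n\to\infty}-\frac1n\log\mathbb P[A^i_n\ne\Theta].$$
The existence of this limit is part of our result.

The private signals enter through $\Lambda(\lambda)=-\log(p^{1-\lambda}q^\lambda+q^{1-\lambda}p^\lambda)$. This function is strictly concave and symmetric about $1/2$, with $\Lambda(0)=0$ and $\Lambda'(0)=m$. For $0\le z\le m$ let
$$I(z)=\max_{0\le\lambda\le1/2}\{\Lambda(\lambda)-\lambda z\}=D_{KL}\big(\tfrac12(1+z/\ell)\,\big\|\,p\big), \tag{2}$$
where $D_{KL}$ is the Kullback-Leibler divergence. The function $I$ is strictly decreasing and $1/2$-Lipschitz, with $I(0)<m$ and $I(m)=0$. Let $\hat\gamma$ solve $\hat\gamma=I(\hat\gamma)$. The rates mentioned in the introduction are
$$a_p=I(0)=\Lambda(1/2),\qquad b_p=a_p+I(a_p),\qquad g_p=2\hat\gamma .$$

For a channel $W$, let $m_W=D_{KL}(W_-\|W_+)\in[0,\infty]$. For $0<\lambda<1$ and $\varphi\ge0$, let
$$\Lambda_W(\lambda)=-\log\sum_yW_+(y)^{1-\lambda}W_-(y)^\lambda,\qquad \Gamma_W(\varphi)=\log\sum_y\frac{W_-(y)^{1+\varphi}}{W_+(y)^{\varphi}} .$$
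If $m_W=\infty$ we take $\Gamma_W(0)=0$ and $\Gamma_W(\varphi)=\infty$ for $\varphi>0$. For a perfect channel $\Lambda_W=\infty$. Otherwise $\Lambda_W$ is smooth, concave and symmetric about $1/2$. Jensen's inequality gives
$$\Lambda_W(\lambda)\le(1-\lambda)m_W,\qquad \Gamma_W(\varphi)\ge\varphi m_W\quad(\varphi>0).$$

Finally, for $z\ge0$ and $0\le v\le a_p$, let
$$J_W(z)=\sup_{\varphi\ge0}\{\varphi z-\Gamma_W(\varphi)\},\qquad \Psi_W(v)=\min_{0\le z\le v}\{I(z)+J_W(z)\}.$$
The function $J_W$ is nondecreasing and vanishes for $z\le m_W$. Hence $\Psi_W$ is nonincreasing and $1/2$-Lipschitz, and $I\le\Psi_W\le a_p$. Thus $\Psi_W\circ I$ is a nondecreasing contraction of $[0,a_p]$, and the equation
$$\gamma=\Psi_W(I(\gamma)) \tag{3}$$
has a unique solution $\gamma_W\in(0,a_p]$. Informally, $\gamma_W$ is the exponential cost per period of keeping an agent with channel $W$ in a wrong consensus.

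### 2.4. Main results

**Theorem 1** (The rate of learning under noisy observation). *For any channels $W^1,W^2$ and any strategies satisfying (1), the limit $r_i$ exists for both agents. With $\gamma=\gamma_{W^j}$,*
$$r_i=\max_{0<\lambda\le1/2}\Big[\Lambda(\lambda)+\min\big\{\Lambda_{W^i}(\lambda),\,(1-\lambda)\gamma\big\}\Big]. \tag{4}$$
*Explicitly, let $\tau\in(0,1/2)$ solve $\Lambda'(\tau)=\gamma$.*

1. *If $\Lambda_{W^i}(\tau)\ge(1-\tau)\gamma$, then $r_i=\gamma+I(\gamma)$.*
2. *If $\Lambda_{W^i}(1/2)\le\gamma/2$, then $r_i=a_p+\Lambda_{W^i}(1/2)$.*
3. *Otherwise $r_i=\Lambda(\lambda)+(1-\lambda)\gamma$, where $\lambda$ is the unique solution in $(\tau,1/2)$ of $\Lambda_{W^i}(\lambda)=(1-\lambda)\gamma$.*

The three cases evaluate the maximum in (4). Indeed, on $(0,1/2]$ the function $\Lambda(\lambda)+(1-\lambda)\gamma$ is concave and peaks at $\tau$, with value $\gamma+I(\gamma)$. The functions $\Lambda+\Lambda_{W^i}$ and $\Lambda_{W^i}(\lambda)-(1-\lambda)\gamma$ are strictly increasing when finite.

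A blind channel has $\Lambda_W=0$ and $\gamma_W=a_p$. A perfect channel has $\Lambda_W=\infty$ and $\gamma_W=\hat\gamma$. So (4) gives $a_p$ when $W^i$ is blind, $b_p$ when $W^i$ is perfect and $W^j$ is blind, and $g_p$ when both are perfect.

**Corollary 2.**

1. *Garbling $W^i$ weakly lowers $r_i$. Garbling $W^j$ weakly raises $r_i$.*
2. *Suppose that $W^j$ is not blind. Then $r_i$ is strictly smaller than it would be with $W^j$ blind if and only if $\Lambda_{W^i}(1/2)>\gamma_{W^j}/2$.*
3. *If $m_{W^j}\ge\hat\gamma$, then $r_i$ is the same as with $W^j$ perfect. If both channels flip the action with probability at most $q$, then $r_1=r_2=g_p$.*

The corollary is proved in the appendix.

### 2.5. Information transmission efficiency

Harel et al. measure the value of observation by the fraction of the other's signals that would give the same rate, namely $r_i/a_p-1$. Theorem 1 determines this fraction for all of our channels.

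As an example, suppose that agent $i$ misses each action with probability $e^{-c_i}$ and otherwise sees it. Then $\Lambda_{W^i}=c_i$. For every $c_j>0$ we have $m_{W^j}=\infty$, so $\gamma=\hat\gamma$ and
$$r_i=\begin{cases}a_p+c_i&\text{if }c_i\le\hat\gamma/2,\\ c_i+\Lambda(1-c_i/\hat\gamma)&\text{if }\hat\gamma/2<c_i<(1-\tau)\hat\gamma,\\ g_p&\text{if }c_i\ge(1-\tau)\hat\gamma.\end{cases}$$
For $p=0.7$ we have $\hat\gamma\approx0.0598$ and $\tau\approx0.417$. An agent who sees 3.5% of the other's actions then has the same efficiency, about 37%, as one who sees them all. A perfect observer who is never observed has efficiency about 56%. This drops to 37% as soon as $c_j>0$.

The rest of the paper proves Theorem 1. We fix $i$, write $R$ for the right side of (4), and put
$$\gamma=\gamma_{W^j},\qquad v=I(\gamma)\in(0,a_p],\qquad g=\gamma+v.$$
By (2), $\Lambda(\tau)=v+\tau\gamma$.

## 3. No observations

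We need two standard facts about an agent's own signals. The first is
$$\mathbb E^+[e^{-\lambda L_n}]=\mathbb E^-[e^{(1-\lambda)L_n}]=e^{-n\Lambda(\lambda)}. \tag{5}$$
For the second, let $0\le w<m$. Let $\mathcal C_n(w)$ be the set of sequences of $n$ signals with $L_k\le wk$ for all $k\le n$, and $L_n>wn-2\ell$.

**Claim 3.** $\mathbb P^+[\mathcal C_n(w)]\ge e^{-nI(w)-o(n)}$.

*Proof.* The interval $(wn-2\ell,wn]$ contains one possible value of $L_n$. By Stirling's formula its probability is $e^{-nI(w)-o(n)}$. Take a sequence with this sum, and rotate it to begin just after an index $k\in\{0,\dots,n\}$ that maximizes $L_k-wk$. The rotated sequence lies in $\mathcal C_n(w)$; this is the classical cycle lemma. So at least a fraction $1/n$ of these equally likely sequences lie in $\mathcal C_n(w)$. $\square$

## 4. Observing actions through noise

### 4.1. Thresholds

Consider $n$ signals $x$, $n-1$ reports $y$ and $n$ actions $\alpha$ of agent $i$, and $n$ actions $\beta$ of agent $j$. We use three pieces of notation.

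- $s_i(\alpha\mid x,y)$ is the probability that the strategy of $i$ produces $\alpha$ when fed $x$ and $y$.
- $W^i(y\mid\beta)=\prod_{k<n}W^i_{\beta_k}(y_k)$.
- $\pi^\theta_j(\beta\mid\alpha)=\sum_{x',y'}\mathbb P^\theta(x')\,s_j(\beta\mid x',y')\,W^j(y'\mid\alpha)$ is the probability that $j$ plays $\beta$ in state $\theta$ when $i$ is made to play $\alpha$.

Multiplying conditional probabilities period by period gives
$$\mathbb P^\theta(x,y,\alpha,\beta)=\mathbb P^\theta(x)\,s_i(\alpha\mid x,y)\,W^i(y\mid\beta)\,\pi_j^\theta(\beta\mid\alpha). \tag{6}$$
The same factorization holds when the two agents' signals are drawn from different states.

Let $Q^\theta_i(y\mid\alpha)=\sum_\beta W^i(y\mid\beta)\pi^\theta_j(\beta\mid\alpha)$, which does not depend on $\alpha_n$. The laws $Q_i^+$ and $Q_i^-$ have the same support, because every signal sequence is possible in both states. By (6),
$$Z^i_n=L^i_n-\xi^i_n,\qquad\text{where}\quad \xi^i_n=\log\frac{Q_i^-(Y^i_{<n}\mid A^i_{<n})}{Q_i^+(Y^i_{<n}\mid A^i_{<n})}. \tag{7}$$
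We call $\xi_n^i$ the agent's *threshold*. It is a function of her past actions and reports alone. We have $\xi^i_1=0$, and we set $L^i_0=\xi^i_0=Z^i_0=0$.

Given $H^i_n$ and $\Theta=\theta$, the variables $A^i_n$, $Y^i_n$ and $X^i_{n+1}$ are independent. The law of $A^i_n$ does not depend on $\theta$. The law $U^\theta$ of $Y^i_n$ is the mixture of $W^i_+$ and $W^i_-$ with weights $\mathbb P^\theta[A^j_n=\pm\mid H^i_n]$. Moreover,
$$\xi^i_{n+1}-\xi^i_n=\log\frac{U^-(Y^i_n)}{U^+(Y^i_n)}. \tag{8}$$
All of this also holds with the agents exchanged.

### 4.2. Simultaneous mistakes

The next two statements are proved in the appendix. The first supplies the multipliers of the minimization in (3).

**Lemma 4.** *Let $W=W^j$. There are $0\le\varphi\le\kappa\le1/2$ and $z_0\in[0,v]$, with $\varphi=0$ if $m_W=\infty$, such that the distribution $\nu\propto W_-^{1+\varphi}W_+^{-\varphi}$ (read $\nu=W_-$ if $\varphi=0$) satisfies*
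$$\gamma=\Lambda(\kappa)-\Gamma_W(\varphi)-(\kappa-\varphi)v=I(z_0)+D_{KL}(\nu\|W_-),\qquad z_0\le\sum_y\nu(y)\log\frac{W_-(y)}{W_+(y)}.$$

The second limits how fast a threshold can rise, whatever the agent believes about the other.

**Claim 5.** *Let $m_W<\infty$ and $0<\varphi\le1$. For all mixtures $U^+,U^-$ of $W_+$ and $W_-$, and each $a\in\{+,-\}$,*
$$\sum_yW_a(y)\big(U^-(y)/U^+(y)\big)^\varphi\le e^{\Gamma_W(\varphi)}.$$

**Proposition 6.** *For all $n\ge1$ and $z\ge0$,*
$$\mathbb P^+[Z^i_n\le z,\ A^j_n=-]\le3e^{K}e^{\tau z-gn}.$$

*Proof.* Take $\varphi,\kappa$ from Lemma 4, and let $N=\exp(-\kappa L^j_n+\varphi\xi^j_n)$. Condition on $X^i_{\le n}$ and on everything that happens up to and including the actions of period $k$. Then $Y^j_k$ has law $W^j_+$ or $W^j_-$, and $X^j_{k+1}$ is an independent signal. Applying (8) and Claim 5 in each period (neither is needed if $\varphi=0$), and using $\Gamma_{W^j}\ge0$, we get
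$$\mathbb E^+[N\mid X^i_{\le n}]\le e^{-n(\Lambda(\kappa)-\Gamma_{W^j}(\varphi))}=e^{-\gamma n-(\kappa-\varphi)vn}. \tag{9}$$
If $A^j_n=-$, then $L^j_n\le\xi^j_n+K$ by (1), and so
$$N\ge e^{-K-(\kappa-\varphi)\xi^j_n}. \tag{10}$$
We cover the event in the proposition by three events.

*(a) $Z^i_n\le z$ and $L^i_n>\gamma n+z$.* This event is determined by $H^i_n$, and on it the likelihood ratio of $H^i_n$ is at most $e^z$. By (5), its probability is at most
$$e^z\,\mathbb P^-[L^i_n>\gamma n+z]\le e^{z-(1-\tau)(\gamma n+z)-n\Lambda(\tau)}=e^{\tau z-gn}.$$

*(b) $L^i_n\le\gamma n+z$, $A^j_n=-$ and $\xi^j_n\le vn$.* By (5), the first condition has probability at most $e^{\tau z-vn}$. Given $X^i_{\le n}$, the other two have probability at most $e^{K-\gamma n}$, by (9), (10) and Markov's inequality.

*(c) $A^j_n=-$ and $\xi^j_n>vn$.* Let $\mathbb P'$ be the law of play when the signals of $i$ are drawn from state $-$ and those of $j$ from state $+$. By the factorization, the likelihood ratio of $\mathbb P^+$ to $\mathbb P'$ on $H^j_n$ is $e^{-\xi^j_n}$. On the present event, (10) gives
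$$e^{-\xi^j_n}\le e^KN\,e^{-(1-\kappa+\varphi)vn}.$$
Given $X^i_{\le n}$, the first $n$ periods have the same law under $\mathbb P'$ and $\mathbb P^+$, so (9) also bounds $\mathbb E'[N]$. The $\mathbb P^+$-probability of (c) is therefore at most $e^{K-gn}$. $\square$

## 5. Bounding the probability of a mistake

We now show that agent $i$ learns at rate at least $R$. In this section we omit the superscript $i$.

Fix $\lambda\in(0,1/2]$ and put $\rho=\Lambda(\lambda)+(1-\lambda)\gamma$. By (2), $\rho\le g$. Define
$$f(u,u')=\min\{u^{1-\lambda}u'^{\,\lambda},\,u^\lambda u'^{\,1-\lambda}\},\qquad \omega(z)=\min\{e^{-\lambda z},e^{-(1-\lambda)z}\}.$$
For a history $h$, write $f(h)=f(\mathbb P^+(h),\mathbb P^-(h))$. We track the following two-sided version of the Chernoff coefficient:
$$F_n=\sum_hf(h)=\mathbb E^+[\omega(Z_n)],\qquad F_0=1,$$
where $h$ ranges over the possible values of $H_n$. Since $f(u,u')\ge\min\{u,u'\}$, condition (1) gives $\mathbb P[A_n\ne\Theta]\le e^KF_n$.

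The part of $F_n$ that involves a mistake by the other agent in state $\theta$ is
$$E^\theta_n=\sum_hf(h)\,\mathbb P^\theta[A^j_n\ne\theta\mid h].$$
Apart from these terms, $F_n$ contracts as if the other agent knew the state.

**Lemma 7.** *For every $\eta>0$ there is $C_\eta$ such that, for all $n\ge1$,*
$$F_{n+1}\le\big(e^{-\Lambda(\lambda)-\Lambda_W(\lambda)}+\eta\big)F_n+C_\eta(E^+_n+E^-_n).$$

*Proof.* Fix $h$. A sum of minima is at most the minimum of the sums. Hence the sum of $f$ over the successors of $h$ is at most $f(h)$ times
$$e^{-\Lambda(\lambda)}\max\Big\{\sum_y(U^+)^{1-\lambda}(U^-)^\lambda,\ \sum_y(U^+)^\lambda(U^-)^{1-\lambda}\Big\}.$$
This factor is at most $1$, by Hölder's inequality. It is continuous in $(U^+,U^-)$, and equals $e^{-\Lambda(\lambda)-\Lambda_W(\lambda)}$ at $(W_+,W_-)$. So there is $\eta'>0$ such that the factor is within $\eta$ of this value whenever $\mathbb P^\theta[A^j_n\ne\theta\mid h]\le\eta'$ for both $\theta$. The sum of $f(h)$ over all other $h$ is at most $(E_n^++E_n^-)/\eta'$. $\square$

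The next proposition contains the replacement argument.

**Proposition 8.** *For every $\varepsilon>0$, both $\theta$, and all large $n$,*
$$E^\theta_n\le e^{-(\rho-\varepsilon)n}+e^{-\varepsilon n/2}\sum_{t=0}^{n-1}F_t\,e^{-\rho(n-t)}.$$

*Proof.* Reversing all signs preserves the channels, condition (1) and $F_t$. It therefore suffices to bound
$$E_n^+=\mathbb E^+[\omega(Z_n);\,A^j_n=-].$$
By Proposition 6, the event $Z_n\ge-K-\varepsilon n$ contributes at most
$$3e^{K-gn}\Big(e^{(K+\varepsilon n)/2}+\sum_{k\ge0}e^{-k/2+\tau(k+1)}\Big)=O(e^{-\rho n+\varepsilon n/2}),$$
because $\tau<1/2$ and $\rho\le g$.

On the complementary event, $\omega(Z_n)=e^{-\lambda Z_n}$. Draw the random line
$$B_k=\xi_n-K-\varepsilon n-\gamma(n-k),\qquad 0\le k\le n.$$
The condition
$$L_k<B_k<\xi_k-K \tag{11}$$
holds at $k=n$ and fails at $k=0$. For each fixed $t<n$, we bound the contribution of the event that $t$ is the last time at which (11) fails. There are two cases.

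*Case 1: $L_t<B_t$.* Then $B_t\ge\xi_t-K$, and so the threshold has risen quickly:
$$\xi_n-\xi_t=(B_t+K-\xi_t)+\gamma(n-t)+\varepsilon n\ge\max\{Z_t,0\}+\gamma(n-t)+\varepsilon n.$$
Write
$$e^{-\lambda Z_n}=e^{-\lambda Z_t}\cdot e^{-(1-\lambda)(\xi_n-\xi_t)}\cdot e^{-\lambda(L_n-L_t)+\xi_n-\xi_t}.$$
The product of the first two factors is at most $\omega(Z_t)e^{-(1-\lambda)\gamma(n-t)-\varepsilon n/2}$. By (5) and (8), the third factor has $\mathbb P^+$-expectation $e^{-(n-t)\Lambda(\lambda)}$ given $H_t$ (with $H_0$ trivial). This case therefore contributes at most $e^{-\varepsilon n/2}F_te^{-\rho(n-t)}$.

*Case 2: $L_t\ge B_t$.* Generate all reports and random actions from independent uniform variables. Using the same signals and the same uniform variables, define a *forced process* in which agent $i$ plays $-$ in periods $t+1,\dots,n$, and all other rules are unchanged. Let $\tilde A^j_n$ be the action of $j$ in this process. Let $\tilde\xi_k$ be the threshold in (7), evaluated at the actions and reports of this process. Consider the event
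$$\mathcal E=\big\{\tilde A^j_n=-,\ \text{ and }\ \tilde\xi_k-K>L_t-\ell+\gamma(k-t-1)\text{ for all }t<k\le n\big\}.$$
Under $\mathbb P^+$, this event is independent of agent $i$'s signals $X_{t+1},\dots,X_n$.

Suppose that Case 2 occurs and $A^j_n=-$. By (11) and (1), agent $i$ plays $-$ in periods $t+1,\dots,n$, so the real and forced processes coincide. The event $\mathcal E$ occurs, since $B_{t+1}>L_{t+1}\ge L_t-\ell$. Also, $L_t\ge B_t$ gives
$$-Z_n\le K+\varepsilon n+\gamma(n-t)-(L_n-L_t).$$
By independence and (5), this case contributes at most
$$\mathbb P^+[\mathcal E]\;e^{(K+\varepsilon n)/2}\,e^{-(n-t)(\Lambda(\lambda)-\lambda\gamma)}. \tag{12}$$

To bound $\mathbb P^+[\mathcal E]$ we use different signals. Suppose that $\mathcal E$ occurs, that $X_{t+1}=-1$, and that the next $n-t-1$ signals of $i$ lie in $\mathcal C_{n-t-1}(\gamma)$. Then $L_k<\tilde\xi_k-K$ for $t<k\le n$. By induction on $k$, agent $i$ plays $-$ in these periods of her own accord, and the two processes again coincide. Hence $Z_n<0$ and $A^j_n=-$. Independence, Claim 3 and Proposition 6 now give
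$$\mathbb P^+[\mathcal E]\,e^{-v(n-t)-o(n)}\le3e^{K-gn},$$
uniformly in $t$. Since $v+\lambda\gamma-\Lambda(\lambda)=g-\rho\ge0$, the quantity (12) is at most
$$e^{-gn+(n-t)(g-\rho)+\varepsilon n/2+o(n)}\le e^{-\rho n+\varepsilon n/2+o(n)}.$$
Summing both cases over $t$ completes the proof. $\square$

**Theorem 9.** $\liminf_n-\frac1n\log\mathbb P[A^i_n\ne\Theta]\ge R$.

*Proof.* Let $0<c<\min\{\rho,\Lambda(\lambda)+\Lambda_W(\lambda)\}$. Choose $0<\varepsilon<\rho-c$, and choose $\eta>0$ so that
$$\chi:=e^c\big(e^{-\Lambda(\lambda)-\Lambda_W(\lambda)}+\eta\big)<1.$$
Let $\bar F_n=\max_{0\le t\le n}e^{ct}F_t\ge1$. For large $n$, Lemma 7 and Proposition 8 give
$$e^{c(n+1)}F_{n+1}\le\bar F_n\Big(\chi+2e^cC_\eta\big(e^{-(\rho-\varepsilon-c)n}+ne^{-\varepsilon n/2}\big)\Big)\le\bar F_n.$$
Thus $F_n=O(e^{-cn})$. Take the supremum over $c$, and then over $\lambda$. $\square$

## 6. Bayesian groupthink under noise

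It remains to show that mistakes are at least this likely. We first show that a consensus can persist even though neither agent can verify it.

### 6.1. Sustaining a consensus

By Theorem 9, applied to each agent, and the Borel-Cantelli lemma, both agents eventually play only $-$, $\mathbb P^-$-almost surely. There are countably many such paths of play. So one of them, $(\alpha^i,\alpha^j)$, has $\mathbb P^-$-probability $\pi_0>0$.

Let $\pi^\theta_{j,n}=\pi^\theta_j(\alpha^j_{\le n}\mid\alpha^i_{\le n})$, and define $\pi^\theta_{i,n}$ likewise. By (6), the first $n$ periods of this path have probability $\pi^\theta_{i,n}\pi^\theta_{j,n}$ in state $\theta$. In particular, $\pi^-_{i,n}\ge\pi_0$ and $\pi^-_{j,n}\ge\pi_0$ for all $n$.

**Proposition 10.** *Consider either agent. Let $W$ be her channel, $s$ her strategy, $\alpha$ her part of the path, and $\beta$ the other's part. Let $\nu=W_-$, or, if $m_W<\infty$, let $\nu\propto W_-^{1+\varphi}W_+^{-\varphi}$ for some $\varphi\in[0,1/2]$. Put $D=D_{KL}(\nu\|W_-)$. Suppose that $\zeta\in[0,a_p]$ satisfies*
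$$\zeta\le\sum_y\nu(y)\log\frac{W_-(y)}{W_+(y)}\qquad\text{and}\qquad\zeta+I(\zeta)+D\le g.$$
*If $w=0$ or $0<w<\zeta$, then for large $n$ there are sets $\mathcal S_n$ of pairs $(x,y)$, on which $L_n=wn+O(1)$ uniformly, such that*
$$\sum_{(x,y)\in\mathcal S_n}\mathbb P^+(x)\,s(\alpha_{\le n}\mid x,y)\,W(y\mid\beta)\ge e^{-n(I(w)+D)-o(n)}.$$

*Proof.* With her actions fixed at $\alpha$, the agent's threshold $\xi_n$ is a function of her reports. We show that it grows at rate at least $\zeta$ when the reports are drawn from $\nu$.

*Step 1: a starting history.* For reports with $W(y_{<n}\mid\beta)>0$, put
$$M_n=\frac{Q^+(y_{<n}\mid\alpha)}{W(y_{<n}\mid\beta)}.$$
Since $Q^-(y_{<n}\mid\alpha)\ge\pi_0W(y_{<n}\mid\beta)$, we have $M_n>0$ and
$$\xi_n\ge\log(\pi_0/M_n). \tag{13}$$
Also $M_{n+1}/M_n=U^+(y_n)/W_{\beta_n}(y_n)$, where $U^+$ is a mixture of $W_+$ and $W_-$ determined by $y_{<n}$.

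Feed the agent independent reports with laws $W_{\beta_n}$, and signals from state $-$. Then $M_n$ is a positive supermartingale, and so it is almost surely bounded. Almost surely $L_n\to-\infty$, and with probability at least $\pi_0$ she plays $\alpha$ forever. Hence there is a time $T$, with $\alpha_n=\beta_n=-$ for all $n\ge T$, and there are $T$ signals $x^*$ and $T-1$ reports $y^*$, such that
$$s(\alpha_{\le T}\mid x^*,y^*)\,W(y^*\mid\beta)>0,\qquad L_T+K<\log\frac{\pi_0}{2M_T}.$$

Now continue $y^*$ with independent reports of law $\nu$, and call the resulting law $\mathbb P_\nu$. We have $\sum_y\nu W_+/W_-\le1$, where the sum is over the support of $\nu$. This is clear for $\nu=W_-$, and otherwise the sum equals $e^{-\Gamma_W(\varphi)}\sum_yW_-^\varphi W_+^{1-\varphi}$. So $(M_n)_{n\ge T}$ is also a $\mathbb P_\nu$-supermartingale. By the maximal inequality, the event
$$\mathcal G=\{M_n<2M_T\text{ for all }n\ge T\}$$
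has probability at least $1/2$. On $\mathcal G$, (13) gives $\xi_n-K>L_T$ for all $n\ge T$. In particular, $\zeta_*:=\liminf_n\xi_n/n\ge0$ there.

*Step 2: signals that sustain $\alpha$.* For $T'\ge T$ and $0\le w'<m$, let
$$\mathcal G(w',T')=\mathcal G\cap\{\xi_n-K>L_T+w'(n-T')\text{ for all }n\ge T'\}.$$
Let $\mathcal X_n(w',T')$ consist of the signal sequences that begin with $x^*$, continue with $-1$ through period $T'$, and end with an element of $\mathcal C_{n-T'}(w')$. This set has $\mathbb P^+$-probability at least $e^{-nI(w')-o(n)}$, and on it $L_n=w'n+O(1)$.

For signals in $\mathcal X_n(w',T')$ and reports in $\mathcal G(w',T')$, we have $L_k<\xi_k-K$ for $T\le k\le n$. Inductively, each of the resulting histories has positive probability by (6), and (1) makes the agent play $-$. Hence
$$s(\alpha_{\le n}\mid x,y_{<n})=s(\alpha_{\le T}\mid x^*,y^*)>0. \tag{14}$$
A report sequence in $\mathcal G$ lies in $\mathcal G(w',T')$ for some $T'$ whenever $w'=0$ or $w'<\zeta_*$.

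*Step 3: $\zeta_*\ge\zeta$ almost surely on $\mathcal G$.* Let
$$u_n(y)=\sum_x\mathbb P^+(x)\,s(\alpha_{\le n}\mid x,y_{<n}).$$
Let $e_n(y)$ be the part of the sum defining $Q^+(y_{<n}\mid\alpha)$ in which the other agent plays $-$ in period $n$. For $n\ge T$, (6) and Proposition 6 with $z=K$ give
$$\sum_{y_{<n}}u_n(y)e_n(y)\le\mathbb P^+[A^1_n=A^2_n=-]=O(e^{-gn}).$$
By Markov's inequality and the Borel-Cantelli lemma, $\mathbb P_\nu$-almost surely $u_ne_n\le n^2e^{-gn}\,\mathbb P_\nu(y_{<n})$ for all large $n$.

The strong law of large numbers gives two more almost sure statements. First,
$$\mathbb P_\nu(y_{<n})=W(y_{<n}\mid\beta)\,e^{nD+o(n)}. \tag{15}$$
Second, for every $\zeta'<\zeta$, uniformly in $T-1\le t<n$,
$$\prod_{t<k<n}\frac{W_+(y_k)}{W_-(y_k)}\le e^{-\zeta'(n-t)+o(n)}. \tag{16}$$
If $\log(W_-/W_+)$ takes the value $+\infty$, we obtain (16) by truncating it at a level for which its mean exceeds $\zeta$.

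Fix $y\in\mathcal G$ with these properties, and suppose that $\zeta_*<\zeta$. Step 2 and the continuity of $I$ give $u_n\ge e^{-nI(\zeta_*)-o(n)}$. Let $\zeta'=(\zeta+\zeta_*)/2$. Since $I$ is $1/2$-Lipschitz,
$$g-D-I(\zeta_*)\ge\zeta+I(\zeta)-I(\zeta_*)\ge\zeta'.$$
It follows that $e_n(y)/W(y_{<n}\mid\beta)\le e^{-\zeta'n+o(n)}$.

Now split $Q^+(y_{<n}\mid\alpha)$ according to the last period $t\in[T,n)$, if there is one, in which the other agent plays $-$. This gives
$$M_n\le M_T\prod_{T\le k<n}\frac{W_+(y_k)}{W_-(y_k)}+\sum_{T\le t<n}\frac{e_t(y)}{W(y_{<t}\mid\beta)}\prod_{t<k<n}\frac{W_+(y_k)}{W_-(y_k)}\le e^{-\zeta'n+o(n)}.$$
By (13), $\zeta_*\ge\zeta'>\zeta_*$, a contradiction.

*Step 4: the sets.* By Steps 2 and 3, $\mathbb P_\nu[\mathcal G(w,T')]>0$ for some $T'$. Let $\mathcal Y_n$ be the set of initial segments $y_{<n}$ of sequences in this event. Its $\mathbb P_\nu$-probability is bounded below, so (15) gives $W(\mathcal Y_n\mid\beta)\ge e^{-nD-o(n)}$. By (14), the sets $\mathcal S_n=\mathcal X_n(w,T')\times\mathcal Y_n$ have the required properties. $\square$

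Apply the proposition to agent $j$, with $\nu$ and $\zeta=z_0$ from Lemma 4. The hypotheses hold because $z_0+I(z_0)+D=z_0+\gamma\le g$. The sum in the proposition is at most $\pi^+_{j,n}$. Letting $w\uparrow z_0$, or taking $w=0$ if $z_0=0$, we obtain
$$\pi^+_{j,n}\ge e^{-\gamma n-o(n)}. \tag{17}$$

### 6.2. After the consensus

Whatever agent $j$ does later, watching her is no more useful than watching someone who knows the state. To make this precise, write $W=W^i$. Let $\mu^\theta_k$ be the law of $k$ independent pairs, each consisting of a signal from state $\theta$ and an independent report from $W_\theta$. For $u,u'\ge0$ put
$$V_k(u,u')=\sum\min\{u\mu^+_k,\,u'\mu^-_k\},$$
where the sum is over all outcomes. This function is nondecreasing, concave, and homogeneous of degree one. We prove the following lemma in the appendix.

**Lemma 11.** *For $1\le t\le n$, with $h$ ranging over the values of $H^i_t$,*
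$$2\,\mathbb P[A^i_n\ne\Theta]\ge\sum_hV_{n-t}\big(\mathbb P^+(h),\mathbb P^-(h)\big).$$
*If $W$ is not perfect, $0<\lambda\le1/2$ and $d=\Lambda'(\lambda)+\Lambda_W'(\lambda)$, then uniformly in $u,u'$,*
$$V_k(u,u')\ge e^{-k(\Lambda(\lambda)+\Lambda_W(\lambda))-o(k)}\min\{ue^{\lambda kd},\,u'e^{-(1-\lambda)kd}\}. \tag{18}$$

**Theorem 12.** $\limsup_n-\frac1n\log\mathbb P[A^i_n\ne\Theta]\le R$.

*Proof.* We follow the cases of Theorem 1.

In case 2, take $t=1$ in Lemma 11. This gives $2\mathbb P[A^i_n\ne\Theta]\ge V_{n-1}(q,q)$. The claim follows from (18) with $\lambda=1/2$, where $d=0$.

In cases 1 and 3, some $\lambda$ satisfies $\Lambda_W(\lambda)\ge(1-\lambda)\gamma$, and so $m_W\ge\gamma$. Proposition 10 therefore applies to agent $i$ with $\nu=W_-$, $D=0$, $\zeta=\gamma$ and any $w\in(0,\gamma)$. Let $h=(x,\alpha^i_{<t},y)$ with $(x,y)\in\mathcal S_t$, and put
$$c_h=\mathbb P^+(x)\,s_i(\alpha^i_{\le t}\mid x,y)\,W(y\mid\alpha^j).$$
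By (6) and (17),
$$\mathbb P^+(h)\ge c_h\,e^{-\gamma t-o(t)},\qquad \mathbb P^-(h)\ge c_h\,\pi_0\,e^{-wt-O(1)}.$$
The $c_h$ sum to at least $e^{-tI(w)-o(t)}$, so Lemma 11 gives
$$\mathbb P[A^i_n\ne\Theta]\ge e^{-tI(w)-o(t)}\,V_{n-t}(e^{-\gamma t},e^{-wt}). \tag{19}$$

In case 1, take $t=n$. The right side of (19) is $e^{-n(I(w)+\gamma)-o(n)}$, and we let $w\uparrow\gamma$.

In case 3, let $\lambda\in(\tau,1/2)$ be as in Theorem 1, and take $w=\Lambda'(\lambda)\in(0,\gamma)$. Then $I(w)=\Lambda(\lambda)-\lambda w$ and $d>0$. Choose
$$t=\Big\lfloor\frac{nd}{d+\gamma-w}\Big\rfloor,\qquad\text{so that}\qquad(n-t)d=t(\gamma-w)+O(1).$$
When (18) is applied to (19), both terms of the minimum equal $e^{-t((1-\lambda)\gamma+\lambda w)+O(1)}$. Hence
$$-\log\mathbb P[A^i_n\ne\Theta]\le t\big(\Lambda(\lambda)+(1-\lambda)\gamma\big)+(n-t)\big(\Lambda(\lambda)+\Lambda_W(\lambda)\big)+o(n)=nR+o(n).\qquad\square$$

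Theorems 9 and 12 together prove Theorem 1.

## 7. Conclusion

We have found the exact speed at which two Bayesian agents learn when each sees the other through private noise. The two directions of observation play separate roles. How well an agent is seen fixes $\gamma$, and with it the value of the other's actions. How well she sees determines how much of that value reaches her.

We do not know the rate for three or more agents with noisy observations. There some agents can be right while others sustain a wrong consensus, and our argument does not control these configurations. We also used the symmetry of the channels, in Claim 5 and Lemma 11 in particular. Finally, it would be interesting to know whether a planner can raise both agents' rates in the intermediate regime.

## Appendix A. Additional proofs

*Proof of Corollary 2.* (1) By the data processing inequality for Rényi divergences, garbling $W$ lowers both $\Lambda_W$ and $\Gamma_W$. It therefore raises $J_W$, $\Psi_W$, and the fixed point $\gamma_W$ of the nondecreasing contraction $\Psi_W\circ I$. Both claims now follow from (4).

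(2) Since $m_{W^j}>0$ and $v>0$, we have $\gamma\le I(\min\{v,m_{W^j}\})<a_p$. If $\Lambda_{W^i}(1/2)\le\gamma/2$, then case 2 of Theorem 1 applies with both $\gamma$ and $a_p$, and the rates agree. Otherwise the maximum in (4) is attained at some $\lambda<1/2$. For $\lambda'$ slightly larger than $\lambda$, both $\Lambda(\lambda')+\Lambda_{W^i}(\lambda')$ and $\Lambda(\lambda')+(1-\lambda')a_p$ exceed $r_i$.

(3) If $m_W\ge\hat\gamma$, then $\Psi_W(\hat\gamma)=I(\hat\gamma)=\hat\gamma$, and so $\gamma_W=\hat\gamma$. A channel that flips the action with probability at most $q$ can be garbled into one that flips it with probability $q$. Hence it has $m_W\ge m>\hat\gamma$ and $\Lambda_W(\tau)\ge\Lambda(\tau)=(1+\tau)\hat\gamma$. Case 1 of Theorem 1 gives the rate $2\hat\gamma$. $\square$

*Proof of Lemma 4.* Write $\Gamma=\Gamma_W$, and let $\kappa_v\in(0,1/2)$ solve $\Lambda'(\kappa_v)=v$. When $m_W<\infty$, the function $\Gamma$ is smooth and convex, with $\Gamma'(0)=m_W\ge0$. In that case
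$$\Gamma'(\varphi)=\sum_y\nu\log(W_-/W_+),\qquad D_{KL}(\nu\|W_-)=\varphi\Gamma'(\varphi)-\Gamma(\varphi).$$
We choose the parameters as follows.

- If $m_W\ge v$, take $\varphi=0$, $\kappa=\kappa_v$ and $z_0=v$.
- If $m_W<v\le\Gamma'(\kappa_v)$, take $\kappa=\kappa_v$, $z_0=v$, and $\varphi\in(0,\kappa_v]$ with $\Gamma'(\varphi)=v$.
- Otherwise $\Gamma'-\Lambda'$ is negative at $\kappa_v$ and nonnegative at $1/2$. Take $\varphi=\kappa\in(\kappa_v,1/2]$ where it vanishes, and $z_0=\Lambda'(\kappa)\in[0,v)$.

In each case $z_0\le\sum_y\nu\log(W_-/W_+)$, and
$$I(z_0)=\Lambda(\kappa)-\kappa z_0,\qquad J_W(z_0)=\varphi z_0-\Gamma(\varphi)=D_{KL}(\nu\|W_-),\qquad(\kappa-\varphi)(v-z_0)=0.$$
For every $z\in[0,v]$, the definitions of $I$ and $J_W$ give
$$I(z)+J_W(z)\ge\Lambda(\kappa)-\Gamma(\varphi)-(\kappa-\varphi)v,$$
with equality at $z_0$. The right side is therefore $\Psi_W(v)$, which equals $\gamma$ by (3). $\square$

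*Proof of Claim 5.* Since $m_W<\infty$ and the channel is symmetric, $W_+$ and $W_-$ are both strictly positive. By symmetry we may take $a=-$. The sum is convex in $U^+$, so we may assume $U^+\in\{W_+,W_-\}$.

If $U^+=W_-$, Hölder's inequality bounds the sum by $1\le e^{\Gamma_W(\varphi)}$. If $U^+=W_+$, write $U^-=(1-t)W_-+tW_+$. The sum is concave in $t$ and equals $e^{\Gamma_W(\varphi)}$ at $t=0$. Its derivative there is
$$\varphi\Big(\sum_yW_-^\varphi W_+^{1-\varphi}-e^{\Gamma_W(\varphi)}\Big)\le0.\qquad\square$$

*Proof of Lemma 11.* For $t=n$, the first inequality says that no rule has a smaller error than the Bayes rule. We proceed by backward induction on $t$. By homogeneity, the agent's own randomization does not change the sum. It thus suffices to show that, for all mixtures $U^\pm$ of $W_+$ and $W_-$,
$$\sum_{x,y}V_k\big(u\,\mathbb P^+(x)U^+(y),\ u'\,\mathbb P^-(x)U^-(y)\big)\ge V_{k+1}(u,u'),$$
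where $x$ is one signal and $y$ is one report.

The left side is concave in $(U^+,U^-)$, so we need only check the four extreme pairs. The pair $(W_+,W_-)$ gives equality, and by symmetry so does $(W_-,W_+)$. If $U^+=U^-$, the left side is $\sum_xV_k(u\mathbb P^+(x),u'\mathbb P^-(x))$. This is at least $V_{k+1}(u,u')$, because a concave homogeneous function is superadditive.

For (18), let $\tilde\mu\propto(\mu^+_k)^{1-\lambda}(\mu^-_k)^\lambda$, and let $S=\log(\mu^+_k/\mu^-_k)$ on its support. Then
$$V_k(u,u')=e^{-k(\Lambda(\lambda)+\Lambda_W(\lambda))}\,\mathbb E_{\tilde\mu}\big[\min\{ue^{\lambda S},\,u'e^{-(1-\lambda)S}\}\big].$$
Under $\tilde\mu$, $S$ is a sum of $k$ independent, identically distributed, bounded variables with mean $d$. So $|S-kd|\le k^{2/3}$ with probability tending to one, and (18) follows. $\square$

## References

Dragana Bajović, Dušan Jakovetić, João Xavier, Bruno Sinopoli, and José M. F. Moura. Distributed detection over random networks: large deviations performance analysis. arXiv:1012.4668, 2010.

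Florian Brandl. The social learning barrier. arXiv:2504.12136, 2025.

Matan Harel, Elchanan Mossel, Philipp Strack, and Omer Tamuz. The speed of social learning. Early version of arXiv:1412.7172, 2014.

Matan Harel, Elchanan Mossel, Philipp Strack, and Omer Tamuz. Rational groupthink. *Quarterly Journal of Economics*, 136(1):621–668, 2021.

Wanying Huang, Philipp Strack, and Omer Tamuz. Learning in repeated interactions on networks. *Econometrica*, 92(1), 2024.

Wasim Huleihel, Yury Polyanskiy, and Ofer Shayevitz. Relaying one bit across a tandem of binary-symmetric channels. *IEEE International Symposium on Information Theory*, 2019.

Varun Jog and Po-Ling Loh. Teaching and learning in uncertainty. *IEEE Transactions on Information Theory*, 67, 2021. arXiv:1901.07063.

Yashodhan Kanoria and Omer Tamuz. Tractable Bayesian social learning on trees. *IEEE Journal on Selected Areas in Communications*, 31(4), 2013.

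Yan Hao Ling and Jonathan Scarlett. Optimal rates of teaching and learning under uncertainty. *IEEE Transactions on Information Theory*, 67, 2021. arXiv:2104.06565.

Shuo Li Liu. Faster than autarky. arXiv:2612.00118, 2026.

Olga Rospuskova. Learning faster by watching others. arXiv:2612.04712, 2026.
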